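# Resolving the interarrival density of a renewal process below the sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewal process is observed over $[0,T]$ through its counts on a grid of step $\Delta$. We study the mean integrated squared error for the interarrival density, averaged over a random density with bounded variation and bounded second moment. The law of this density is assumed stable under small smooth translations; an arbitrarily small random perturbation of any given density of this type can be used. No dead zone is required. For light tails and $1/T\le\Delta\le(\log T)^{-3/2}$, the optimal average risk is $\exp\{-\Theta(\sqrt{\log T\,\log(1/\Delta)})\}$. For a fixed step, with stability extending to the tails, a polynomial rate is attained for Pareto-type tails and is impossible when all moments are bounded. For Weibull-type tails of index at most $1/3$, the optimal average risk is then $\exp\{-\Theta(\sqrt{\log T\,\log\log T})\}$. For Gamma and Gaussian tails we obtain rates faster than every power of $\log T$, but our bounds do not match. The upper bounds are average-case results, not minimax ones.

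**Keywords.** Aliasing; Bayes risk; discrete observation; matrix pencil; renewal process.

## 1. Introduction

### 1.1. Model and observations

Let $T_0<T_1<\cdots$ be the event times of a renewal process, and let $R_t=\#\{i\ge0:T_i\le t\}$. The gaps $D_i=T_i-T_{i-1}$ are i.i.d. with unknown density $\tau$ on $\mathbb R_+$. The time $T_0$ is independent of the gaps. It either equals $0$ or has the stationary density $\mathbb P(D_1>x)/\mathbb E D_1$.

We observe $(R_{i\Delta},\,1\le i\le T/\Delta)$ with $0<\Delta\le1$. A larger fixed step reduces to this case by a change of time unit. The data give the cell of each event, hence the rounded gaps
$$Y_i=\lfloor T_i/\Delta\rfloor-\lfloor T_{i-1}/\Delta\rfloor .$$
The phases $U_i=T_i/\Delta-\lfloor T_i/\Delta\rfloor$ are hidden. We ask how much can be learned about $\tau$ at scales much smaller than $\Delta$.

### 1.2. Earlier work

Estimation from exactly recorded events goes back to Vardi (1982); see Gill & Keiding (2010) for a review. Duval (2013) studies discretely observed renewal reward processes, with $\tau$ as a nuisance parameter.

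The closest work is Comte & Duval (2018). They show that rounding can be neglected when $\Delta$ vanishes quickly. For a fixed step they propose a deconvolution estimator under a dead-zone condition, namely $\tau=0$ on an interval $[0,\eta]$ with $\eta>\Delta$, and they leave the general case open. Their discrete-time estimators use the histogram of the rounded gaps. Ours uses the dependence between successive rounded gaps, which is created by the hidden phases.

This relates the problem to hidden Markov models with more states than output symbols. For finite models, Huang et al. (2016) show that windows of logarithmic length generically suffice. Sharan et al. (2017) give learning guarantees and a counting lower bound for certain random models. Bhaskara et al. (2014, 2019) develop the smoothed analysis, in the sense of Spielman & Teng (2004), of the relevant tensor problems. We borrow this point of view, but these results do not apply here. Our state space is infinite, and transitions and outputs are governed by the same function, so they cannot be perturbed separately.

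### 1.3. Main results and organization of the paper

We average the risk over a law $\Pi$ on densities with bounded variation and bounded second moment. We assume that $\Pi$ changes little under small smooth translations. Let $\mathcal R(T,\Delta)$ be the smallest achievable average risk. For light tails and $1/T\le\Delta\le(\log T)^{-3/2}$, we prove
$$-\log\mathcal R(T,\Delta)\asymp\sqrt{\log T\,\log(1/\Delta)}.\tag{1}$$
In this range, an estimator based on the histogram has average risk at least $\Delta^{C}$. For $\Delta=T^{-a}$, its exponent is therefore $O(a)$, while the optimal exponent is of order $\sqrt a$.

For a fixed step, when the stability of $\Pi$ extends to the tails, heavy tails help. Pareto-type tails allow a polynomial rate, whereas no estimator has a polynomial rate if all moments are bounded.

The heuristic behind (1) is as follows. Words of $n$ rounded gaps provide about $\Delta^{-n}$ statistics, so separating $J$ aliased frequencies requires $\Delta^{-n}\approx J$. Each letter attenuates the signal by a power of $J$, so that $\log T\asymp n\log J$.

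Section 2 gives the assumptions and a spectral identity. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Rates are derived in Section 5, and Section 6 lists what remains open. Proofs are in Section 7.

## 2. Statistical context

### 2.1. Assumptions

We write $\|\cdot\|$ for the $L^2$ or Euclidean norm, $g^*(\omega)=\int e^{-\mathrm i\omega t}g(t)dt$, and $\|h\|_{C^q}=\max_{k\le q}\|h^{(k)}\|_\infty$. Densities are extended by zero to $\mathbb R$. For $M\ge1$, let $\mathcal T(M)$ be the set of densities on $\mathbb R_+$ whose total variation and second moment are at most $M$. On this set,
$$\|\tau\|_\infty\le M,\qquad|\tau^*(\omega)|\le M/|\omega|,\qquad \mathbb E D_1\ge1/(4M),\qquad\mathbb E T_0\le2M^2 .$$

Let $I\subset\mathbb R_+$ be a bounded interval, $A\ge1$, and $q\ge1$ an integer. A law $\Pi$ on $L^1$ is *diffuse on $I$ with constants $(A,q)$* if
$$|\Pi(\tau\in F)-\Pi(\tau+h\in F)|\le A\|h\|_{C^q}\tag{2}$$
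for every Borel set $F$ and every real smooth $h$ with $\int h=0$ and compact support in the interior of $I$. We use the following assumptions.

- **(A1)** $\Pi(\mathcal T(M))=1$.
- **(A2)** $\Pi$ is diffuse on some interval $I$ of positive length, with constants $(A,q)$.
- **(A3)** For all large $L$, $\Pi$ is diffuse on an interval of length $L$ contained in $[0,8L]$, with constants $(A(L),q)$.
- **(A4)** For some $\gamma>0$ and $\Pi$-almost every $\tau$, $\mathbb P_\tau(D_1>t)\le Me^{-t^\gamma/M}$ for all $t>0$.

Assumption (A1) is in force throughout. The average risk and its optimal value are
$$r_\Pi(\widehat\tau)=\int\mathbb E_\tau\|\widehat\tau-\tau\|^2\,\Pi(d\tau),\qquad\mathcal R(T,\Delta)=\inf_{\widehat\tau}r_\Pi(\widehat\tau).$$

### 2.2. Examples

Let $\alpha\ge4$ be an integer, let $(u_k)$ be i.i.d. uniform on $[-1,1]$, and let $\chi\in C_c^\infty(0,1)$ equal $1$ on $[1/4,3/4]$. Set
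$$Z(t)=\frac d{dt}\Big(\chi(t)\sum_{k\ge0}(1+k)^{-\alpha}u_k\cos(\pi kt)\Big).$$
Then $\int Z=0$, and $Z$ is bounded in $C^{\alpha-3}$ by a constant.

The law of $Z$ is diffuse on $[1/4,3/4]$ with $q=\alpha+1$. Indeed, the compactly supported primitive of an admissible $h$ has cosine coefficients $O((1+k)^{-\alpha-2}\|h\|_{C^q})$. Adding $h$ thus shifts $u_k$ by $O((1+k)^{-2}\|h\|_{C^q})$, and these shifts are summable. Moreover, adding an independent random function preserves (2).

Let $\tau_\circ$ be any density with bounded variation and finite second moment, and let $\varepsilon>0$ be small.

**Example 1.** Choose an interval $[t_0,t_0+t_1]$ on which $\tau_\circ$ is bounded away from zero. The law of $\tau_\circ(t)+\varepsilon Z((t-t_0)/t_1)$ satisfies (A1) and (A2).

**Example 2.** Suppose that $w_m=\inf_{[2^m,2^{m+1}]}\tau_\circ$ is positive for large $m$. With independent copies $Z_m$ of $Z$, set
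$$\tau(t)=\tau_\circ(t)+\varepsilon\sum_{m\ge0}w_mZ_m(2^{-m}t-1).$$
Then $|\tau-\tau_\circ|\le C\varepsilon\tau_\circ$, and (A1)–(A3) hold with $A(L)\le CL^q/\inf_{[2L,8L]}\tau_\circ$. If $\tau_\circ$ has a power-law tail, $A(L)$ grows polynomially. If $\tau_\circ(t)\asymp t^ae^{-bt^\gamma}$ with $b,\gamma>0$, then $\log A(L)=O(L^\gamma)$ and (A4) holds.

### 2.3. A spectral identity

For $k\in\mathbb N$, define an operator on $L^2[0,1]$ by
$$K_kf(y)=\int_0^1\Delta\,\tau\big(\Delta(k+y-x)\big)f(x)\,dx .$$
If $U_{i-1}$ has density $f$, then $(Y_i,U_i)$ has density $(k,y)\mapsto K_kf(y)$. These operators preserve positivity, and $\sum_kK_k1=1$. For a bounded complex function $\varphi$ of words $w\in\mathbb N^n$, set
$$f_\varphi=\sum_w\varphi(w)K_{w_n}\cdots K_{w_1}1,\qquad\text{so that }\|f_\varphi\|_\infty\le\|\varphi\|_\infty .$$
With $\mathbb E^0$ denoting expectation when $U_0$ is uniform, we have $f_\varphi(y)=\mathbb E^0[\varphi(Y_1,\dots,Y_n)\mid U_n=y]$.

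Fix $\theta\in(-\pi,\pi]$. For $j\in\mathbb Z$, put
$$\xi_j=\theta+2\pi j,\quad e_j(y)=e^{\mathrm i\xi_jy},\quad z_j=\tau^*(\xi_j/\Delta),\quad a_j(\varphi)=\langle f_\varphi,e_j\rangle,\quad\lambda_j=\langle1,e_j\rangle .$$
The $e_j$ form an orthonormal basis. Hence $\sum_j|a_j(\varphi)|^2\le\|\varphi\|_\infty^2$ and $\sum_j|\lambda_j|^2=1$. The numbers $\lambda_j=a_j(1)$ are known. Define
$$H_k(\varphi,\varphi')=e^{-\mathrm i\theta}\,\mathbb E^0\Big[\varphi(Y_1,\dots,Y_n)\,e^{-\mathrm i\theta(Y_{n+1}+\dots+Y_{n+k})}\,\varphi'(Y_{2n+k},\dots,Y_{n+k+1})\Big].\tag{3}$$
Note that the last block is read backwards.

**Lemma 1.** *For all $k\ge1$, $H_k(\varphi,\varphi')=\sum_{j\in\mathbb Z}z_j^k\,a_j(\varphi)\,a_j(\varphi')$.*

The law of one rounded gap reveals only the aliased sum $\sum_j|\lambda_j|^2z_j$. Lemma 1 allows us to isolate its terms.

## 3. Estimation procedure

### 3.1. The estimator

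The construction is a variant of the matrix pencil method (Hua & Sarkar (1990); see also Hsu et al. (2012)). Choose integers $J\ge3$, $n\ge2$ and $\nu\ge12n$, and set
$$B=J^\nu,\qquad p=28\nu,\qquad m=2n+2p,\qquad N=\lfloor\sqrt T\rfloor .$$
Let $\mathcal C$ be the space of functions on $\mathbb N^n$ that depend only on $(w_1\wedge J,\dots,w_n\wedge J)$. Let $\widehat H_k$ be the empirical version of (3), averaged over the windows starting at $Y_1,\dots,Y_N$.

Write a frequency $\omega$ uniquely as $\omega=\xi_j/\Delta$, with $\theta=\theta(\omega)$. Call $z\in\mathbb C$ *admissible* if $J^{-1/2}\le|z|\le1$ and there is $\varphi\in\mathcal C$ with $\|\varphi\|_\infty\le B$ for which the three quantities
$$\sup_{\varphi'\in\mathcal C,\,\|\varphi'\|_\infty\le1}\big|z^{-p}(\widehat H_{p+1}-z\widehat H_p)(\varphi,\varphi')\big|,\qquad\big|z^{-2p}\widehat H_{2p}(\varphi,\varphi)-1\big|,\qquad\big|z^{-p}\widehat H_p(\varphi,1)-\lambda_j\big|\tag{4}$$
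are at most $B^{-4}$. The first condition asks for an approximate eigenvalue. The second normalizes the eigenvector, and the third identifies its index.

Let $\widehat z(\omega)$ be the lexicographically smallest point of the compact set of admissible values, or $0$ if this set is empty. The estimator is
$$\widehat\tau(t)=\operatorname{Re}\frac1{2\pi}\int_{|\omega|\le\sqrt J}e^{\mathrm i\omega t}\,\widehat z(\omega)\,d\omega .\tag{5}$$
If $Y_{N+m}$ is not observed, we set $\widehat z=0$.

### 3.2. Upper risk bound

Let $\Theta_J=\{\theta:J^{-2}\le|\theta|\le\pi-J^{-2}\}$. We say that $\tau$ is *resolvable at $\theta$* if the following two conditions hold.

- **(R1)** For every $|j|\le J$ there is $\varphi_j\in\mathcal C$ with $\|\varphi_j\|_\infty\le B$ and $a_l(\varphi_j)=\mathbf 1_{l=j}$ for all $|l|\le J$.
- **(R2)** $|z_j-z_l|\ge1/B$ for all distinct $j,l\in[-J,J]$.

**Proposition 1.** *Let $\tau\in\mathcal T(M)$, $J\ge J_0(M)\vee\Delta^{-1}$ and $T\ge B^{150}$. Then*
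$$\mathbb E_\tau\|\widehat\tau-\tau\|^2\le\frac{C(M)}{\sqrt J}+\operatorname{Leb}\big\{|\omega|\le\sqrt J:\ \theta(\omega)\in\Theta_J,\ \tau\text{ is not resolvable at }\theta(\omega)\big\}.$$

Resolvability can fail. For an exponential density, the functions $f_\varphi$ span a space of dimension at most $n+1$. The central step of the paper shows that failure is rare under a diffuse law.

**Proposition 2.** *Assume (A2), $J\ge J_0(q)\vee\Delta^{-1}$ and $I\subset[0,J\Delta]$. Assume also one of the following conditions.*

- **(C1)** *$A\le J$, $\nu=(2q+10)n$ and $|I|/\Delta\ge5nd$, where $d=\lceil100\log B+2(3J)^{1/n}\rceil$.*
- **(C2)** *$n=\lceil\log_2(2J+1)\rceil+1$, $B\ge(AJ^{2q+15})^{2n^2}$ and $|I|/\Delta\ge10n^2$.*

*Then $\Pi(\tau\text{ is not resolvable at }\theta)\le C(q)/J$ for every $\theta\in\Theta_J$.*

Condition (C1) leads to the sharp orders, while (C2) requires fewer cells. The two propositions and Fubini's theorem give the following bound.

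**Theorem 1.** *Under the assumptions of Proposition 2, if $J\ge J_0(M,q)$ and $T\ge B^{150}$, the estimator (5) satisfies $r_\Pi(\widehat\tau)\le C(M,q)J^{-1/2}$.*

## 4. Lower bounds

Let $L_T\ge1$ be such that $\mathbb P_\tau(D_1>L_T)\le T^{-3}$ for $\Pi$-almost every $\tau$. Set $d_T=\lceil L_T/\Delta\rceil+2$. With high probability, the observed rounded gaps take at most $d_T$ values.

**Theorem 2.** *Assume (A2) and $d_T\le T^2$. For $T$ large enough,*
$$\mathcal R(T,\Delta)\ge\exp\big(-C\sqrt{\log T\,\log d_T}\big).$$
*The constant $C$ and the threshold on $T$ depend only on $(M,I,A,q)$.*

Discarding the order of the gaps can cost much more.

**Proposition 3.** *Assume (A2). For $T$ large enough, any estimator that depends only on the histogram of the observed $Y_i$ has average risk at least $c(d_T\log T)^{-2q-2}$, where $c=c(I,A,q)>0$.*

## 5. Rates of convergence

### 5.1. Vanishing step

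**Theorem 3.** *Assume (A2) and (A4). There are $c,C>0$ such that, for $T$ large enough and all $T^{-1}\le\Delta\le(\log T)^{-3/2}$,*
$$\exp\big(-C\sqrt{\log T\,\log(1/\Delta)}\big)\le\mathcal R(T,\Delta)\le\exp\big(-c\sqrt{\log T\,\log(1/\Delta)}\big).$$
*The upper bound does not require (A4). It is attained by an estimator whose tuning depends only on $(T,\Delta,q)$.*

In Example 1, the estimator needs neither $\tau_\circ$, nor $\varepsilon$, nor the location of the perturbation. It recovers $\tau$ on the whole half-line. By Markov's inequality, an average risk $r$ also gives the individual bound $\mathbb E_\tau\|\widehat\tau-\tau\|^2\le\sqrt r$ outside a set of $\Pi$-probability at most $\sqrt r$.

### 5.2. Fixed step

**Theorem 4.** *Let $\Delta$ be fixed. The following bounds hold for $T$ large enough, with constants $c,C>0$.*

*(i) Under (A3) with $A(L)\le L^\beta$ for some $\beta$, we have $\mathcal R(T,\Delta)\le T^{-c}$.*

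*(ii) Under (A3) with $A(L)\le\exp(\beta L^\gamma)$ for some $\beta,\gamma>0$, we have*
$$\mathcal R(T,\Delta)\le\exp\big(-c(\log T)^{1/\max(3,\,2+2\gamma)}\big).$$
*If $\gamma\le1/3$, then $\mathcal R(T,\Delta)\le\exp(-c\sqrt{\log T\,\log\log T})$.*

*(iii) Under (A2), if each moment of $D_1$ is $\Pi$-essentially bounded, then $T^\varepsilon\mathcal R(T,\Delta)\to\infty$ for every $\varepsilon>0$. Under (A2) and (A4),*
$$\mathcal R(T,\Delta)\ge\exp\big(-C\sqrt{\log T\,\log\log T}\big).$$

**Remark 1.** For a fixed step and a dead zone, Comte & Duval (2018, Section 4.3.5) derive a polynomial rate on Sobolev–Laguerre balls, conditionally on a conjecture about a matrix norm. No estimator has such a rate uniformly. To see this, take in Example 1 a large $\alpha$ and a smooth $\tau_\circ$ compactly supported beyond the dead zone, and apply Theorem 4(iii). The discrepancy comes from their equation (11), which assigns a Lebesgue density to variables that are multiples of $\Delta$.

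## 6. Concluding remarks

Theorem 3, and Theorem 4 for Weibull-type tails with $\gamma\le1/3$, determine the logarithm of the optimal average risk up to constant factors. We have not optimized these factors, and the numerical constants of Section 3 are not intended for practical use.

Several cases remain open for a fixed step. With Gamma tails in Example 2, we only locate $-\log\mathcal R(T,\Delta)$ between multiples of $(\log T)^{1/4}$ and $\sqrt{\log T\,\log\log T}$. With compact support, the lower bound applies, but Proposition 2 does not allow $J\to\infty$. A data-driven choice of $(J,n,\nu)$ is also left open.

## 7. Proofs

### 7.1. Proof of Lemma 1

Let $\Phi=\sum_ke^{-\mathrm i\theta k}K_k$. Since $e^{-\mathrm i\theta k}=e^{-\mathrm i\xi_jk}$, the substitution $t=\Delta(k+y-x)$ gives $\Phi e_j=z_je_j$.

Consider the bilinear form $[f,g]=\int_0^1f(x)g(1-x)dx$. Each $K_k$ is symmetric for this form, because $[K_kf,g]$ has the symmetric kernel $\Delta\tau(\Delta(k+1-x-y))$. Under $\mathbb E^0$, a word $w$ of length $r$ has probability $[K_{w_r}\cdots K_{w_1}1,1]$. Moving the last $n$ operators to the second argument reverses their order, so
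$$H_k(\varphi,\varphi')=e^{-\mathrm i\theta}[\Phi^kf_\varphi,f_{\varphi'}].$$
It remains to expand $f_\varphi$ in the basis $(e_j)$ and to use $[e_j,g]=e^{\mathrm i\theta}\langle g,e_j\rangle$. ∎

### 7.2. Proof of Proposition 1

**Stochastic error.** The set $\mathcal T(M)$ is compact in $L^1$, and $|\tau^*(\omega)|\le M/|\omega|$. Hence
$$\varrho=\sup\{|\tau^*(\omega)|:|\omega|\ge2\pi,\ \tau\in\mathcal T(M)\}<1 .$$
For $k\ge2$, the conditional density of $U_{i+k}$ given the past up to event $i$ differs from $1$ by at most
$$\sum_{j\ne0}|\tau^*(2\pi j/\Delta)|^k\le M^2\varrho^{k-2}.$$
Consider a function of $m$ consecutive letters, bounded by $1$. Expanding the square shows that its average over $N$ successive windows estimates its $\mathbb E^0$-mean with mean squared error at most $Cm/N$.

Fix $\theta$. Let $\delta$ be the supremum of $|(\widehat H_k-H_k)(\varphi,\varphi')|$ over $k\in\{p,p+1,2p\}$ and over $\varphi,\varphi'\in\mathcal C$ bounded by $1$. Expanding in the $(J+1)^n$ indicators that span $\mathcal C$ gives
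$$\mathbb E\delta\le C(J+1)^{2n}\sqrt{m/N}\le\frac{CB}{J\sqrt N}.$$
Since $T\ge B^{150}$, we get $\mathbb P(\delta>B^{-35})\le C/J$. Also $\mathbb P(T_{N+m}>T-1)\le C(N+m)/T\le C/J$.

**Analysis of the pencil.** Let $|j|\le J$ and $\theta\in\Theta_J$. Assume that $\tau$ is resolvable at $\theta$, that $Y_{N+m}$ is observed, and that $\delta\le B^{-35}$. We show that
$$|\widehat z(\xi_j/\Delta)-z_j|\le J^{-1/2}.\tag{6}$$

Let $J^{-1/2}\le|z|\le1$, let $\varphi\in\mathcal C$ with $\|\varphi\|_\infty\le B$, and put $b_l=(z_l/z)^pa_l(\varphi)$. For $|l|>J$ we have $|z_l|\le M/J\le J^{-3/4}$, so $|z_l/z|^p\le B^{-7}$. Therefore $\sum_{|l|>J}|b_l|^2\le B^{-12}$. Moreover $\delta|z|^{-2p}\le B^{-7}$. By Lemma 1, the quantities in (4) differ by at most $2B^{-5}$ from, respectively,
$$\sup_{\varphi'}\Big|\sum_{|l|\le J}(z_l-z)b_la_l(\varphi')\Big|,\qquad\Big|\sum_{|l|\le J}b_l^2-1\Big|,\qquad\Big|\sum_{|l|\le J}b_l\lambda_l-\lambda_j\Big|.\tag{7}$$

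If $|z_j|\ge J^{-1/2}$, all three vanish for $(z,\varphi)=(z_j,\varphi_j)$, so $z_j$ is admissible. Thus (6) holds when there is no admissible value.

Now let $z$ be admissible, so that the quantities in (7) are at most $2B^{-4}$. Taking $\varphi'=\varphi_l/B$ gives
$$|z_l-z|\,|b_l|\le2B^{-3},\qquad|l|\le J.\tag{8}$$
Let $l_0\in[-J,J]$ minimize $|z_l-z|$. By (R2), every other $l\in[-J,J]$ has $|z_l-z|\ge1/(2B)$, hence $|b_l|\le4B^{-2}$. The sum of $|b_l|^2$ over these indices is at most $B^{-2}$. The second quantity in (7) then gives $\big||b_{l_0}|-1\big|\le2B^{-2}$, and the third gives $\big||\lambda_{l_0}|-|\lambda_j|\big|\le2/B$.

On the other hand, $|\lambda_l|=2|\sin(\theta/2)|/|\xi_l|$. For $l\ne j$ in $[-J,J]$, we have $\big||\xi_l|-|\xi_j|\big|\ge2J^{-2}$ and $|\xi_l|,|\xi_j|\le10J$. Hence
$$\big||\lambda_l|-|\lambda_j|\big|\ge J^{-6}/100>2/B .$$
Therefore $l_0=j$, and (8) yields $|z-z_j|\le4B^{-3}$. This proves (6).

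**Integration.** Let $|\omega|\le\sqrt J$ be such that $\theta(\omega)\in\Theta_J$ and $\tau$ is resolvable at $\theta(\omega)$. The two previous steps give $\mathbb E|\widehat z(\omega)-\tau^*(\omega)|^2\le C/J$. At any other frequency, the squared error is at most $4$. The set of $|\omega|\le\sqrt J$ with $\theta(\omega)\notin\Theta_J$ has measure at most $CJ^{-2}(\sqrt J+\Delta^{-1})\le C/J$. Finally, $\int_{|\omega|>\sqrt J}|\tau^*|^2\le2M^2J^{-1/2}$. Plancherel's identity completes the proof. ∎

### 7.3. Proof of Proposition 2

Constants depend only on $q$. Set $\sigma=J^{-2q-5}/A$.

#### 7.3.1. Local perturbations

Let $h$ be a random function of the type allowed in (2), independent of $\tau$. For every measurable $F:L^1\to[0,1]$, (2) and Fubini's theorem give
$$\int F\,d\Pi\le A\,\mathbb E\|h\|_{C^q}+\sup_\tau\mathbb E F(\tau+h),\tag{9}$$
where the supremum is over densities. We apply this to functions $F$ that vanish outside the set of densities. Thus only outcomes for which $\tau+h$ is a density need to be considered.

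If $|I|\ge5r\Delta$, we can select $r$ integers $k$, called *letters*, whose windows $\Delta(k-2,k+2)$ are disjoint and contained in $I$. All of them are smaller than $J$. Hence a function supported on words of length $n$ in these letters belongs to $\mathcal C$.

Fix $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and $\chi_1\in C_c^\infty(1,2)$ with integral $1$. For a real smooth $g$, put $g^\sharp=\chi_0g-(\int\chi_0g)\chi_1$. To *perturb the letter $k$ by $g$* is to add $\Delta^{-1}g^\sharp(t/\Delta-k)$ to $\tau(t)$. This replaces $K_k$ by $K_k+S_g$, where
$$S_gf(y)=\int_0^1g(y-x)f(x)\,dx .$$
The operators of the other selected letters are unchanged.

All perturbations below satisfy $\|g\|_{C^q[-2,2]}\le C\sigma J^{q+1}$. The windows are disjoint and $\Delta^{-1}\le J$, so the first term in (9) is at most $CA\sigma J^{2q+2}=CJ^{-3}$.

We also use an elementary bound. If $x$ is uniform on $[-\sigma,\sigma]$ and $a,b\in\mathbb C$, then
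$$\mathbb P\big(|a+bx|<\sigma J^{-3}|b|\big)\le J^{-3}.\tag{10}$$

#### 7.3.2. Condition (R2)

Let $j\ne l$ in $[-J,J]$, labelled so that $j\ne0$. Choose a real $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. Then $\chi^*(2\pi r)=\mathbf 1_{r=0}$ for $r\in\mathbb Z$.

The Fourier transform of $(\chi(t)e^{\mathrm i\xi_jt})'$ equals $\mathrm i\xi_j$ at $\xi_j$ and $0$ at $\xi_l$. Since $|\xi_j|\ge\pi$, the real or the imaginary part $g$ of this function satisfies $|g^*(\xi_j)-g^*(\xi_l)|\ge1$. Moreover $g^\sharp=g$.

Perturb one letter $k$ by $xg$, with $x$ uniform on $[-\sigma,\sigma]$. This changes $z_j-z_l$ by $xe^{-\mathrm i\theta k}(g^*(\xi_j)-g^*(\xi_l))$. Under either (C1) or (C2), we have $\sigma J^{-3}\ge1/B$. Hence (9) and (10) give $\Pi(|z_j-z_l|<1/B)\le CJ^{-3}$. Summing over pairs, (R2) fails with probability at most $C/J$.

#### 7.3.3. Condition (R1) under (C1)

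We build a function $\varphi$ from the unperturbed density so that $a_l(\varphi)=0$ for all $|l|\le J$. A suitable perturbation then adds to $f_\varphi$ a random multiple of a prescribed target, and almost nothing else.

Put $\rho=\lceil\log B\rceil$. Then $92\rho\le d\le J$ and $n\le J$. Fix $|j|\le J$ and $\upsilon\in\{1,-\mathrm i\}$. The target is $\operatorname{Re}(\upsilon e_j)$.

**Step 1: a wave packet.** Let $v(x)=\sin^{2\rho}(\pi x)$. By symmetry about $1/2$,
$$|\langle e^{2\pi\mathrm ij\cdot}v,e_j\rangle|=\int_0^1v(x)\cos\big(\theta(x-\tfrac12)\big)dx\ge\int_0^1\sin^{2\rho+1}(\pi x)\,dx\ge\frac1{2\rho+2}.$$
We can therefore choose $\psi$, the real or the imaginary part of $e^{2\pi\mathrm ijx}v(x)$, with $|\langle\psi,e_j\rangle|\ge1/(4\rho+4)$. Set
$$\psi_0=1,\qquad\psi_1=\dots=\psi_{n-1}=\psi,\qquad\psi_n=\operatorname{Re}(\upsilon e_j).$$
Define real kernels by
$$g_1(t)=(t\psi(t))',\qquad g_\ell(t)=\sum_{r\in\mathbb Z:\,||r|-|j||\le\rho}e^{2\pi\mathrm irt}\quad(1<\ell<n),\qquad g_n(t)=\operatorname{Re}\frac{\upsilon e^{\mathrm i\xi_jt}}{\langle\psi,e_j\rangle},$$
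and write $S_\ell=S_{g_\ell}$. Then
$$S_\ell\psi_{\ell-1}=\psi_\ell,\qquad1\le\ell\le n.\tag{11}$$
For $\ell=1$, this follows from the periodicity of $\psi$. For $1<\ell<n$, $S_\ell$ is the projection onto a space of trigonometric polynomials containing $\psi$. For $\ell=n$, it holds because $\psi$ is real. Furthermore, $\|g_\ell\|_{C^q[-2,2]}\le CJ^{q+1}$ for all $\ell$, and $S_\ell$ has rank at most $6\rho$ for $\ell\ge2$.

**Step 2: combinations that annihilate the packet.** Fix a density $\tau$, and select disjoint sets $E_1,\dots,E_n$ of $d$ letters each. We claim that there are subspaces $\Gamma_\ell\subset\mathbb C^{E_\ell}$, of codimension at most $40\rho$, such that
$$\Big\|\sum_{k\in E_\ell}\zeta_kK_k\psi\Big\|_\infty\le4^{-\rho}\|\zeta\|_\infty\qquad\text{for all }\zeta\in\Gamma_\ell.\tag{12}$$

Let $\kappa_k(t)=\Delta\tau(\Delta(k+t))\mathbf 1_{|t|<1}$, so that $\sum_{k\in E_\ell}\|\kappa_k\|_1\le1$. The function $e^{\mp2\pi\mathrm ijy}K_k(e^{\pm2\pi\mathrm ij\cdot}v)(y)$ is the convolution of $v\mathbf 1_{[0,1]}$ with a function of $L^1$ norm $\|\kappa_k\|_1$. Since $v$ vanishes to order $2\rho$ at $0$ and $1$, Bernstein's inequality bounds the weak derivative of order $2\rho$ of $v\mathbf 1_{[0,1]}$ by $(2\pi\rho)^{2\rho}$.

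Split $[0,1]$ into ten equal intervals, and expand the convolution at their midpoints up to degree $2\rho-1$. The remainder is at most
$$\frac{(2\pi\rho/20)^{2\rho}}{(2\rho)!}\|\kappa_k\|_1\le\Big(\frac{\pi e}{20}\Big)^{2\rho}\|\kappa_k\|_1\le4^{-\rho}\|\kappa_k\|_1 .$$
Hence $\|K_k\psi-P_k\|_\infty\le4^{-\rho}\|\kappa_k\|_1$, where the functions $P_k$ lie in a common space of dimension at most $40\rho$. The kernel of $\zeta\mapsto\sum_k\zeta_kP_k$ satisfies (12).

**Step 3: choice of $\varphi$.** Let $S_{n+1}$ be the orthogonal projection onto $\operatorname{span}(e_l:|l|\le J)$. Starting from $V_0=\mathbb C$, define spaces of functions on $E_1\times\dots\times E_\ell$ by
$$V_\ell=\{\varphi\in V_{\ell-1}\otimes\Gamma_\ell:\ S_{\ell+1}f_\varphi=0\},\qquad1\le\ell\le n .$$
For $\ell<n$, by induction,
$$\dim V_\ell\ge(d-40\rho)\dim V_{\ell-1}-6\rho\ge(d/2)^\ell .$$
Consequently $\dim V_n\ge(d/2)^n-(2J+1)>0$. Choose $\varphi^\circ\in V_n$ with $\|\varphi^\circ\|_\infty=1$. This choice is made before the perturbation is drawn.

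**Step 4: effect of the perturbation.** Perturb each $k\in E_\ell$ by $x_kg_\ell$, where the $x_k$ are independent and uniform on $[-\sigma,\sigma]$. A tilde denotes quantities attached to $\tau+h$. For a function $\varphi$ on $E_1\times\dots\times E_\ell$, put
$$X(\varphi)=\sum_w\varphi(w)\,x_{w_1}\cdots x_{w_\ell}.$$
We claim that, whenever $\tau+h$ is a density,
$$\big\|\widetilde f_\varphi-f_\varphi-X(\varphi)\psi_\ell\big\|_\infty\le(\ell-1)4^{-\rho}\|\varphi\|_\infty\qquad\text{for all }\varphi\in V_\ell.\tag{13}$$

For $\ell=1$, this is (11). For $\ell\ge2$, each slice $\varphi^k=\varphi(\cdot,k)$ lies in $V_{\ell-1}$. Thus $S_\ell f_{\varphi^k}=0$ and, by induction,
$$\widetilde f_{\varphi^k}=f_{\varphi^k}+X(\varphi^k)\psi+\epsilon_k,\qquad\|\epsilon_k\|_\infty\le(\ell-2)4^{-\rho}\|\varphi\|_\infty .$$
Using (11), we obtain
$$\widetilde f_\varphi=\sum_{k\in E_\ell}(K_k+x_kS_\ell)\widetilde f_{\varphi^k}=f_\varphi+X(\varphi)\psi_\ell+\sum_kX(\varphi^k)K_k\psi+\sum_k\widetilde K_k\epsilon_k .$$
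The vector $(X(\varphi^k))_k$ is a linear combination of the slices $\varphi(w,\cdot)$, so it belongs to $\Gamma_\ell$. Its entries are bounded by $(d\sigma)^{\ell-1}\|\varphi\|_\infty\le\|\varphi\|_\infty$. By (12), the first remaining sum is at most $4^{-\rho}\|\varphi\|_\infty$. The second is at most $\max_k\|\epsilon_k\|_\infty$, because the $\widetilde K_k$ preserve positivity and $\sum_k\widetilde K_k1\le1$. This proves (13).

**Step 5: the multiple is not too small.** Choose $w$ with $|\varphi^\circ(w)|=1$. Let $X_\ell=X(\varphi^\circ(\cdot,w_{\ell+1},\dots,w_n))$, with $X_0=\varphi^\circ(w)$. Given the other variables, $X_\ell$ is affine in $x_{w_\ell}$ with slope $X_{\ell-1}$. Applying (10) at each level shows that, with probability at least $1-nJ^{-3}$,
$$|X(\varphi^\circ)|\ge(\sigma J^{-3})^n\ge J^{-(2q+9)n}\ge J^2/B .$$
On this event, set $\varphi=\varphi^\circ/X(\varphi^\circ)$. We have $S_{n+1}f_\varphi=0$, and $n4^{-\rho}B\le nB^{-1/3}\le1$. Hence (13) gives
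$$\|\varphi\|_\infty\le BJ^{-2},\qquad|\widetilde a_l(\varphi)-\langle\operatorname{Re}(\upsilon e_j),e_l\rangle|\le J^{-2}\quad\text{for }|l|\le J.\tag{14}$$

Apply (9) to the set of densities for which no $\varphi\in\mathcal C$ satisfies these inequalities. This set is relatively open, and its $\Pi$-probability is at most $CJ^{-2}$. Outside a set of probability $C/J$, suitable functions therefore exist for all $2(2J+1)$ targets.

Since $e_j=\operatorname{Re}(e_j)+\mathrm i\operatorname{Re}(-\mathrm ie_j)$, we obtain $\check\varphi_j\in\mathcal C$ with
$$\|\check\varphi_j\|_\infty\le2BJ^{-2},\qquad|a_l(\check\varphi_j)-\mathbf 1_{l=j}|\le2J^{-2}.$$
For large $J$, the matrix $(a_l(\check\varphi_j))_{j,l}$ has an inverse whose absolute row sums are at most $2$. Applying this inverse to the $\check\varphi_j$ gives (R1).

#### 7.3.4. Condition (R1) under (C2)

We use the following inequality of Brudnyi & Ganzburg (1973). Let $P$ be a real polynomial of degree at most $k$ on a convex body $Q\subset\mathbb R^v$, and let $E\subset Q$ have relative volume $\varpi>0$. Then
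$$\sup_Q|P|\le(4v/\varpi)^k\sup_E|P|.$$
It extends to complex coefficients by considering $\operatorname{Re}(e^{\mathrm it}P)$.

Take $Q=[-\sigma,\sigma]^v$, and let $P_k$ be the homogeneous part of degree $k$. Chebyshev's bound on the leading coefficient of $t\mapsto P(tx)$ gives $\sup_Q|P_k|\le2^k\sup_Q|P|$. For $x,y\in Q$, the number $2^{-k}P_k(x+\mathrm iy)$ is a Fourier coefficient of $t\mapsto P_k(x\cos t+y\sin t)$, whose argument lies in $\sqrt2\,Q$. Consequently,
$$|P_k(x+\mathrm iy)|\le(32v/\varpi)^k\sup_E|P|,\qquad x,y\in Q.\tag{15}$$

Select $2n^2$ letters $k(s,\ell,b)$, with $1\le s,\ell\le n$ and $b\in\{0,1\}$. Let $W_s$ be the set of the $2^n$ words whose $\ell$-th letter is $k(s,\ell,0)$ or $k(s,\ell,1)$. Define
$$\mathbf G_s=\big(a_l(\mathbf 1_w)\big)_{w\in W_s,\,|l|\le J}.$$
For a density, $\|\mathbf G_s\|\le1$, since the functions $f_{\mathbf 1_w}$ are nonnegative with sum at most $1$.

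Put $\eta=(\sigma J^{-9})^{2n}$ and $\mathcal U_0=\mathbb C^{2J+1}$. Let $\mathcal U_s\subset\mathcal U_{s-1}$ be spanned by the right singular vectors of $\mathbf G_s|_{\mathcal U_{s-1}}$ with singular value less than $\eta$. We claim that
$$\Pi\big(\dim\mathcal U_s>\tfrac12\dim\mathcal U_{s-1}\big)\le CJ^{-2}.\tag{16}$$

Fix $\tau$, and perturb each letter $k$ of stage $s$ by
$$g_k(t)=\sum_{|l|\le J}\big(x_{k,l}\cos(\xi_lt)+x'_{k,l}\sin(\xi_lt)\big).$$
The $v=4n(2J+1)\le J^2$ coefficients are independent and uniform on $[-\sigma,\sigma]$. The space $\mathcal U_{s-1}$ is unchanged. We may assume that its dimension $r$ is positive.

Let the columns of $\mathbf U$ be an orthonormal basis of $\mathcal U_{s-1}$. By the Cauchy–Binet formula, there is a set $\mathcal L$ of $r$ rows with $|\det\mathbf U_{\mathcal L}|\ge J^{-r}$. Assign distinct words $w^l\in W_s$ to the indices $l\in\mathcal L$, and let $P$ be the corresponding $r\times r$ minor of $\widetilde{\mathbf G}_s\mathbf U$. This is a polynomial of degree at most $nr$ in the coefficients. Its part $P_{nr}$ is obtained by replacing each $\widetilde K_k$ by $S_{g_k}$.

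Evaluate $P_{nr}$ at the complex point where $(x_{k,l},x'_{k,l})=(\sigma,\mathrm i\sigma)$ if $l\in\mathcal L$ and $k$ occurs in $w^l$, all other coordinates being zero. At this point, $S_{g_k}$ is $\sigma$ times the projection onto the span of those $e_l$ for which $k$ occurs in $w^l$. The word $w^l$ therefore maps $1$ to $\sigma^n\lambda_le_l$. Since $|\lambda_l|\ge J^{-4}$ on $\Theta_J$, the value of $|P_{nr}|$ is at least $\sigma^{nr}J^{-5r}$.

Let $E$ be the event that $\tau+h$ is a density and $\dim\widetilde{\mathcal U}_s>r/2$. On $E$, we have $|P|\le\eta^{r/2}=(\sigma J^{-9})^{nr}$. By (15), $\mathbb P(E)\le32J^{-7+5/n}\le32J^{-2}$. Inequality (9) now gives (16).

Thus $\mathcal U_n=\{0\}$ outside a set of $\Pi$-probability $C/J$. In that case, write any $u\in\mathbb C^{2J+1}$ as $\sum_su_s$, with $u_s\in\mathcal U_{s-1}\ominus\mathcal U_s$. Since $\mathbf G_su_s$ is orthogonal to $\mathbf G_s\mathcal U_s$,
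$$\eta\|u_s\|\le\|\mathbf G_s(u_s+\dots+u_n)\|\le\|\mathbf G_su\|+\sum_{s'<s}\|u_{s'}\|.$$
Induction gives $\|u\|\le(2/\eta)^n\max_s\|\mathbf G_su\|$, and $(2/\eta)^n\le B$ by (C2). The transpose of the matrix obtained by stacking the $\mathbf G_s$ therefore has a right inverse of norm at most $B$. Its columns are the functions $\varphi_j$ required in (R1). ∎

### 7.4. Proofs of Theorem 2 and Proposition 3

We combine the method of types, used for renewal sequences by Csiszár & Shields (1996), with a splitting construction in the spirit of Athreya & Ney (1978) and Nummelin (1978).

**Lemma 2.** *Assume (A2), and let $\mathcal S$ be a Borel set of densities with $\Pi(\mathcal S)=1$. Let $\mathcal O$ be a discrete random variable. Let $G$ be a set of its values, partitioned into at most $e^{\mathcal E}$ classes, where $\mathcal E\ge1$. Suppose that, for every $\tau\in\mathcal S$, $\mathbb P_\tau(\mathcal O\in G)\ge3/4$ and $o\mapsto\mathbb P_\tau(\mathcal O=o)$ is constant on each class. Then any estimator that is a function of $\mathcal O$ on $\{\mathcal O\in G\}$ satisfies*
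$$r_\Pi(\widehat\tau)\ge c(I,A,q)\,\mathcal E^{-2q-2}.$$

*Proof.* Let $W=\lceil C_0\mathcal E\rceil$ and $t_0=\inf I$. Choose a nonzero real $\chi\in C_c^\infty(0,1)$ with integral zero. For $x$ uniform on $\{-1,1\}^W$, set
$$h_x(t)=W^{-q-1}\sum_{i=0}^{W-1}x_i\,\chi\big(W(t-t_0)/|I|-i\big).$$
For $C_0$ large enough, $A\|h_x\|_{C^q}\le1/8$ and $e^{\mathcal E-W/8}\le1/8$.

Put $\varepsilon=\frac12W^{-q-1}|I|^{1/2}\|\chi\|$. If $x$ and $x'$ differ in more than $W/4$ places, then $\|h_x-h_{x'}\|>2\varepsilon$. By Hoeffding's inequality, for fixed $\tau$, any ball of radius $\varepsilon$ contains $\tau+h_x$ with probability at most $e^{-W/8}$.

Let $F(\tau)=\mathbf 1_{\mathcal S}(\tau)\,\mathbb P_\tau(\|\widehat\tau-\tau\|\le\varepsilon)$. Under any density in $\mathcal S$, an outcome in a class of size $k$ has probability at most $1/k$. Each class therefore contributes at most $e^{-W/8}$ to $\mathbb E F(\tau+h_x)$. Hence
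$$\mathbb E F(\tau+h_x)\le\tfrac14+e^{\mathcal E-W/8}\le\tfrac38 .$$
By (9), $\int F\,d\Pi\le1/2$, and so $r_\Pi(\widehat\tau)\ge\varepsilon^2/2$. ∎

From now on, $\mathcal S$ is the set of $\tau\in\mathcal T(M)$ with $\mathbb P_\tau(D_1>L_T)\le T^{-3}$, and $N_*=\lceil T^2\rceil$. Consider the event
$$\lfloor T_0/\Delta\rfloor\le T/\Delta<\lfloor T_{N_*}/\Delta\rfloor,\qquad\max_{i\le N_*}Y_i<d_T.\tag{17}$$
By the Markov and Chebyshev inequalities and a union bound, it has probability at least $1-C/T$, uniformly on $\mathcal S$.

**Proof of Proposition 3.** On (17), the histogram takes at most $(N_*+1)^{d_T}$ values. Apply Lemma 2 with each value forming its own class. ∎

**Proof of Theorem 2.** Put
$$\Lambda=\sqrt{\log T\,\log d_T},\qquad r=\big\lceil\sqrt{\log T/\log d_T}\,\big\rceil,\qquad Q=\lceil4Me^{3\Lambda}\rceil .$$
Split $[0,1)$ into equal intervals $O_1,\dots,O_Q$. Let $\kappa_k(x,y)$ be the kernel of $K_k$, defined from the right-continuous version of $\tau$. Let $\kappa_k^-$ be the function equal on each $O_a\times O_b$ to the infimum of $\kappa_k$ over that square. For every $x$,
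$$\sum_k\int_0^1(\kappa_k-\kappa_k^-)(x,y)\,dy\le\int_{\mathbb R}\operatorname{Var}\big(\tau;[t-2\Delta/Q,\,t+2\Delta/Q]\big)\,dt\le\frac{4M}Q,\tag{18}$$
where $\operatorname{Var}$ denotes total variation.

Given the trajectory, declare each step $i$ *regular*, independently, with probability $(\kappa^-_{Y_i}/\kappa_{Y_i})(U_{i-1},U_i)$. At an irregular step, record $Y_i$. At a regular step, record $(Y_i,a,b)$, where $U_{i-1}\in O_a$ and $U_i\in O_b$. Let $\mathcal O$ consist of $\lfloor T_0/\Delta\rfloor$ and the first $N_*$ records.

By (18), a step is irregular with conditional probability at most $e^{-3\Lambda}$ given the past. The probability of finding $r$ consecutive irregular steps is thus at most $N_*e^{-3\Lambda r}\le N_*T^{-3}$. Let $G$ be the set of outcomes that satisfy (17) and contain no such run. For large $T$, it has probability at least $3/4$. On $G$, the observations are almost surely a function of $\mathcal O$.

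The transition operator of a regular record $(k,a,b)$ is a constant multiple of $f\mapsto(\int_{O_a}f)\mathbf 1_{O_b}$. Given all records up to and including this one, the phase is therefore uniform on $O_b$.

Cut the sequence of records after each regular step. Then $\mathbb P_\tau(\mathcal O=o)$ is a product over the resulting blocks. For fixed $\tau$, the first factor depends only on $\lfloor T_0/\Delta\rfloor$ and the first block. Every other factor, including that of a final incomplete block, depends only on the block and on the index $b$ that precedes it.

Define a class by the value of $\lfloor T_0/\Delta\rfloor$, the first block, and the number of occurrences of each pair $(b,\text{block})$. The likelihood is constant on each class.

On $G$, blocks have length at most $r$, so there are at most $\mathcal B=2rd_T^{\,r}Q^2$ possible blocks. Since $\Delta^{-1}\le d_T\le T^2$, the number of classes is at most
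$$(T^3+1)\,\mathcal B\,(N_*+1)^{Q\mathcal B}.$$
Finally, $r\log d_T\le\Lambda+\log d_T\le3\Lambda$ and $\log T\le\Lambda^2$. The logarithm of the number of classes is therefore at most $e^{C\Lambda}$, and Lemma 2 gives the result. ∎

### 7.5. Proof of Theorem 3

Under (A4), we may take $L_T=(C\log T)^{1/\gamma}$. In the stated range of $\Delta$, we then have $\log d_T\le C\log(1/\Delta)$ and $d_T\le T^2$. Theorem 2 gives the lower bound.

For the upper bound, put
$$u=\log(1/\Delta),\qquad\Lambda=\sqrt{u\log T},\qquad q_0=2q+10,\qquad c_0=(450q_0)^{-1/2}.$$

Suppose first that $c_0\Lambda\ge2u$. Choose
$$J=\lfloor e^{c_0\Lambda}\rfloor,\qquad n=\lceil2c_0\Lambda/u\rceil,\qquad\nu=q_0n.\tag{19}$$
Then $n\le3c_0\Lambda/u$, so $\log B\le3q_0c_0^2\log T=(\log T)/150$. Since $J\ge\lfloor\Delta^{-2}\rfloor$, we have $J\ge A\vee\Delta^{-1}$ and $I\subset[0,J\Delta]$ for large $T$. Moreover $J^{1/n}\le\Delta^{-1/2}$ and $\log T\le\Delta^{-2/3}$, whence
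$$d\le6\Delta^{-2/3},\qquad n\le\Delta^{-1/3}u^{-1/2}.$$
Thus $nd=o(1/\Delta)$ uniformly, and (C1) holds. Theorem 1 gives an average risk at most $Ce^{-c_0\Lambda/2}$.

Suppose now that $c_0\Lambda<2u$. Then $\Delta\le T^{-c_0^2/4}$, and it suffices to neglect the rounding. Estimate $\tau^*(\omega)$ by $N^{-1}\sum_{i\le N}e^{-\mathrm i\omega\Delta Y_i}$ for $|\omega|\le\Omega=T^{c_0^2/8}$, and invert the Fourier transform. Use the zero estimator if $Y_N$ is not observed. Since $|\Delta Y_i-D_i|\le\Delta$, the risk is at most
$$C\big(\Omega^3\Delta^2+\Omega/N+1/\Omega+N/T\big)\le CT^{-c_0^2/8}\le Ce^{-c_0^2\Lambda/8},$$
where we used $\Lambda\le\log T$. ∎

### 7.6. Proof of Theorem 4

For (i) and (ii), we apply Theorem 1 on the interval of length $L$ given by (A3). In each case $8L\le J\Delta$ for large $T$. We keep the constants $q_0$ and $c_0$ of Section 7.5.

(i) We may assume $\beta\ge2$. Take
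$$n=\lceil2\beta\rceil,\qquad\nu=q_0n,\qquad J=\lfloor T^{1/(150\nu)}\rfloor,\qquad L=J^{1/\beta}.$$
Then $B^{150}\le T$, $A(L)\le J$ and $nd=O(\log J+J^{1/(2\beta)})=o(L)$. Hence (C1) holds.

(ii) If $\gamma\le1/3$, use (19) with $u=\log\log T$ and $\Lambda=\sqrt{u\log T}$, and take $L=(\log T)^{3/2}$. As before, $B^{150}\le T$. For large $T$, $\log A(L)\le\beta\sqrt{\log T}\le\log J$. Also $d=O(\log T)$ and $n=o(\sqrt{\log T})$, so (C1) holds.

For general $\gamma$, put $k_0=\max(3,2+2\gamma)$ and $J=\lfloor\exp(c(\log T)^{1/k_0})\rfloor$. Take $n$ as in (C2), $L=10n^2$, and the smallest $\nu$ for which (C2) holds. Then
$$\log B\le Cn^2(n^{2\gamma}+\log J)\le C'(\log J)^{k_0}.$$
This is at most $(\log T)/150$ when $c$ is small enough.

(iii) If all moments are bounded, Markov's inequality allows $L_T=T^\varepsilon$ for any $\varepsilon\in(0,1)$ and large $T$. Theorem 2 then gives $\mathcal R(T,\Delta)\ge T^{-C\sqrt{2\varepsilon}}$, with $C$ independent of $\varepsilon$. Under (A4), apply Theorem 2 with $L_T=(C\log T)^{1/\gamma}$. ∎
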